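# Sharp uniform convergence bounds and a peak-based complexity measure for networks of linear reservoirs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We bound the gap between empirical and expected mean absolute error simultaneously for all networks of linear reservoirs, whatever their size, topology and recession coefficients. Rainfall is bounded, independent and identically distributed with standard deviation $\sigma$, and the observed flow contains a gauge error with bounded density. On a record of length $N$, the gap is at most $(\sigma\sqrt{2\ln\min\{H,N\}}+O(1))/\sqrt N$. The complexity measure $H$ is computed from the unit hydrograph. For a single-peaked hydrograph it is within one of the product of peak discharge and time to peak. Over networks of maximum order $D$, the worst-case gap is $(\sigma\sqrt{\ln\min\{D,N^2\}}+O(1))/\sqrt N$. The upper and lower bounds agree, including the leading constant, for every rainfall distribution. We also show that the gauge error assumption cannot be dropped.

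**Key words** | complexity, convergence bounds, linear reservoirs, maximal ergodic inequality, model selection, unit hydrograph

## INTRODUCTION

In this paper we determine how far calibration can overfit a network of linear reservoirs. The quantity studied is the difference between the empirical risk $\xi$, which is the mean absolute error on a record of length $N$, and its expectation $\bar\xi$.

The main theorem of Pande *et al.* (2012, Theorem 2) concerns one network of $R$ reservoirs with fixed parameters. It has the form

$$\Pr(|\xi-\bar\xi|>\delta)\le\sum_{ij}\exp\left(-\frac{c\,(\delta/\eta)^2N}{R^2h_{ij}}\right).\tag{1}$$

The sum runs over reservoirs, $c$ is set by two confidence parameters, and $\eta$ comes from an assumption on the residuals. The numbers $h_{ij}$ depend on the recession coefficients. For one reservoir, $h=(1-e^{-k})/(1+e^{-k})$.

Inequality (1) does not cover a calibrated model, whose parameters depend on the data. It gives no information until $N$ is large compared with $R^2\max h_{ij}$. Its derivation also treats successive outflows as independent, as its authors point out, and we show below that it can fail.

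Under a different assumption on the observations, our main result (Theorem 2) removes all three limitations. It holds for every network at once, does not involve $R$, and accounts for the full memory of the models. Theorem 3 shows that its complexity term is optimal up to an additive $O(N^{-1/2})$.

## BACKGROUND

Later work in hydrology allowed for dependent outflows through Markov's inequality and estimated complexity numerically (Arkesteijn & Pande 2013; Pande *et al.* 2015).

Uniform risk bounds are known for more general time series models. McDonald *et al.* (2017) use mixing and VC dimension. Gonon *et al.* (2020) treat state-space systems with a common contraction factor. Petreczky *et al.* (2026a) obtain PAC-Bayesian bounds of order $N^{-1/2}$ for linear systems with bounded noise. Petreczky *et al.* (2026b) obtain a uniform bound of order $\ln N/\sqrt N$ for nonlinear systems. These last two papers use a fixed finite-dimensional parameterization and a common exponential forgetting rate.

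Reservoir networks have neither. Even for single reservoirs, the supremum of the unit hydrographs over $k\in(0,1)$ is not summable. To our knowledge, neither the uniform rate for this class nor its dependence on network structure has been determined before.

We borrow several ideas:

- Expanding a loss into martingale differences indexed by lag is due to Hannan (1973) and Wu (2005).
- Lemma 3 combines Maurey's random approximation (Pisier 1981), the small entropy of convex hulls of decaying sequences (Ball & Pajor 1990), and an inequality of Bercu & Touati (2008).
- Controlling a kernel by its decreasing majorant is classical (Stein 1970).
- The lower bound uses Lindeberg's method with a smooth maximum, as in Chatterjee (2005).

The rate $\sqrt{\ln N/N}$ is familiar from maxima of sample autocovariances (An *et al.* 1982). The step that gives the sharper result here is to isolate a part of the risk that is stationary in the *lag*, and to apply the maximal ergodic inequality to an exponential transform of it.

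The next section sets up the model. We then treat one network, pass to all networks, and give applications. Appendix A contains the proofs and Appendix B the quoted results.

## A MODEL OF INTERCONNECTED LINEAR RESERVOIRS

A reservoir with recession coefficient $k>0$ has unit hydrograph $(1-e^{-k})e^{-ks}$, $s=0,1,\ldots$. A network is a finite tree of reservoirs draining to one outlet. The order of a reservoir is the number of reservoirs on its path to the outlet, both ends included.

Each reservoir receives a nonnegative share of the rainfall, and the shares sum to one. The unit hydrograph $g$ of the network is the share-weighted average of the convolutions along these paths. Equal shares and $k\in(0,1)$ give the class of Pande *et al.* (2012), with flow measured per unit of total area.

Let $\mathcal G_D$ be the set of hydrographs of networks with maximum order at most $D$, and let $\mathcal G=\bigcup_D\mathcal G_D$. For rainfall $u$ and observed flow $y$, put

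$$Q_g(t)=\sum_{s\ge0}g_su(t-s),\qquad \xi(g)=\frac1N\sum_{t=1}^N|y(t)-Q_g(t)|,$$

$$\bar\xi(g)=E\xi(g),\qquad \Delta(g)=\sqrt N\,(\xi(g)-\bar\xi(g)).$$

**Assumption A:** The weather states $z(t)$, $t\in\mathbb Z$, are independent and identically distributed (i.i.d.). Rainfall $u(t)\in[0,1]$ is a fixed function of $z(t)$, with mean $\mu$ and variance $\sigma^2$.

**Assumption C:** The observed flow is $y(t)=\Psi_t(\mathbf z)+\zeta(t)$, where $\Psi_t$ is measurable and the following hold for constants $B$ and $\rho$.

1. There are $b_s\ge0$ with $\sum_sb_s\le B$ and $b_s\le B(1+s)^{-1/2}$ such that
$$|\Psi_t(\mathbf z)-\Psi_t(\mathbf z')|\le\sum_{s\ge0}b_s\,1\{z(t-s)\ne z'(t-s)\}.$$
2. The gauge errors $\zeta(t)$ are independent of each other and of $\mathbf z$. Each lies in an interval of length $B$.
3. Each $\zeta(t)$ has a density bounded by $\rho$.

The catchment $\Psi_t$ may be nonlinear, time-varying and driven by unobserved weather, so residuals may be autocorrelated. Any nonincreasing $b$ with sum at most $B$ is allowed. By Lemma 1, every network in $\mathcal G$ satisfies C(1) with $B=1$.

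Assumption C replaces Assumption B of Pande *et al.* (2012), which requires $|\ell_t-E\ell_t|\le\eta|Q(t)-\mu|$ for the loss $\ell_t=|y(t)-Q(t)|$. Two examples with one reservoir, $\sigma>0$ and $\eta=1$ explain the change.

First, let $y\equiv0$. Then $\Delta$ is asymptotically normal with variance $\sigma^2$ for every $k$. At $\delta=\sigma/\sqrt N$ the left side of (1) tends to $0.317\ldots$, while the right side is $e^{-c\sigma^2/h}$. Thus, for any fixed $c$, (1) fails when $k$ is small.

Second, let $y(t)=Q(t)+1+\varsigma|Q(t)-\mu|$, where $\varsigma$ is one independent fair sign. Assumption B holds, but $|\xi-\bar\xi|\to E|Q(0)-\mu|>0$. That assumption alone therefore does not imply convergence.

Below, $C$ denotes an absolute constant and $C_p$ a constant depending only on $p$. Their values may change between occurrences. We write $\|\cdot\|_p$ for the $L^p$ norm and $|\cdot|_p$ for sequence norms. For $v\in\ell_1$, let

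$$x_t(v)=\sum_{s\ge0}v_s\,(u(t-s)-\mu).$$

## PARAMETER-DEPENDENT COMPLEXITY MEASURE AND CONVERGENCE BOUND FOR ONE NETWORK

Our complexity measure is the area under the least nonincreasing majorant of the unit hydrograph:

$$H(g)=\sum_{s\ge0}\ \sup_{i\ge s}g_i,\qquad H_N(g)=\min\{H(g),N\}.$$

If $g$ has a single peak of height $q_p$ at lag $t_p$, then

$$H(g)=q_pt_p+\sum_{s\ge t_p}g_s.$$

The dimensionless product $q_pt_p$ is a classical descriptor of catchment response (Rodríguez-Iturbe & Valdés 1979).

**Lemma 1 (Shape of a network hydrograph):** Every $g\in\mathcal G_D$ is a mixture of Poisson distributions and satisfies $g_s\le(1+s)^{-1/2}$ and $1\le H(g)\le\sqrt D$.

For a network chosen before the data are seen, a routine application of McDiarmid's inequality gives a valid replacement for (1).

**Theorem 1 (Bound for a fixed network):** Under Assumptions A and C(1–2), every $g\in\mathcal G$ satisfies

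$$\Pr(|\xi(g)-\bar\xi(g)|>\delta)\le2\exp\left(-\frac{N\delta^2}{(1+B)^2}\right).$$

No complexity term is needed here. It arises when the network is selected using the data.

## FROM ONE NETWORK TO ALL NETWORKS

We need three lemmas, in which Assumption A is in force.

**Lemma 2 (A common dictionary):** There are sequences $v_1,v_2,\ldots$ with $|v_n|_1\le e$ and

$$|v_n1_{\ge s}|_2\le4\max\{n,1+s\}^{-1/4}\qquad(s\ge0),$$

such that every $g\in\mathcal G$ equals $\sum_n\theta_nv_n$ with $\theta_n\ge0$ and $\sum_n\theta_n\le1$. Consequently, for $p\ge8$,

$$\Big\|\sup_{g\in\mathcal G}|x_t(g1_{\ge s})|\Big\|_p\le C\sqrt p\,(1+s)^{1/p-1/4}.\tag{2}$$

**Lemma 3 (Martingales indexed by networks):** For each $v\in\ell_1$, let $d_1(v),\ldots,d_N(v)$ be bounded martingale differences for a common filtration $(\mathcal H_t)$. Let $p\ge1$, $L>0$ and $0<\varepsilon\le1$. Suppose that for all $t,v,v'$,

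$$|d_t(v)-d_t(v')|\le L\big(E[\,|x_t(v-v')|\mid\mathcal H_t]+|v-v'|_2\big),\tag{3}$$

$$\Big\|\sup_{g\in\mathcal G}|d_t(g)|\Big\|_{2p}\le L\varepsilon.\tag{4}$$

Then

$$\Big\|\sup_{g\in\mathcal G}\Big|N^{-1/2}\sum_{t=1}^Nd_t(g)\Big|\Big\|_p\le C_pL\varepsilon^{1/6}.$$

**Lemma 4 (Concentration of the largest gap):** Under C(1–2), the variable

$$Z=\sup_{g\in\mathcal G}\Big(|\Delta(g)|-\sigma\sqrt{2\ln H_N(g)}\Big)$$

satisfies $\Pr(Z>EZ+x)\le\exp(-x^2/(4(1+B)^2))$ for $x>0$.

**Theorem 2 (Uniform bound over all networks):** Under Assumptions A and C, $EZ\le C(1+\rho)(1+B)$. Hence, for every $N\ge1$ and $0<\chi<1$, with probability at least $1-\chi$, all $g\in\mathcal G$ satisfy

$$|\xi(g)-\bar\xi(g)|\le\frac{\sigma\sqrt{2\ln\min\{H(g),N\}}+K_\chi}{\sqrt N},\tag{5}$$

where

$$K_\chi=C(1+\rho)(1+B)+2(1+B)\sqrt{\ln(1/\chi)}.$$

The network enters (5) only through $H$. The catchment and the gauge enter only through the additive constant.

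**Theorem 3 (Matching lower bound):** Fix any rainfall distribution on $[0,1]$.

(a) Let the $y(t)$ be i.i.d. uniform on $[1,2]$ and independent of the weather, so that $B=\rho=1$. For all $N$ and $D$,

$$E\sup_{g\in\mathcal G_D}\big(\bar\xi(g)-\xi(g)\big)\ge\frac{\sigma\sqrt{\ln\min\{D,N^2\}}-C}{\sqrt N}.$$

This remains true for networks with equal shares and all $k\in(0,1)$.

(b) For every $D$ there are observations satisfying Assumption C with $B=\rho=1$ such that

$$\liminf_{N\to\infty}\sqrt N\,E\sup_g\big(\bar\xi(g)-\xi(g)\big)\ge\sigma\sqrt{\ln D}-C,$$

where the supremum is over networks of maximum order at most $D$ with equal shares and all $k\in[0.4,0.7]$.

Part (b) shows that the effect persists when travel times are short compared with the record. Lemma 1 and Theorems 2 and 3(a) together give the exact rate.

**Corollary 1 (Worst-case rate):** Fix a rainfall distribution and $B,\rho\ge1$. Taking the outer supremum over observations satisfying Assumption C,

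$$\sup_y\ E\sup_{g\in\mathcal G_D}|\xi(g)-\bar\xi(g)|=\frac{\sigma\sqrt{\ln\min\{D,N^2\}}+O(\rho B)}{\sqrt N},$$

with an absolute implied constant. For the whole class $\mathcal G$, the numerator is $\sigma\sqrt{2\ln N}+O(\rho B)$.

## APPLICATIONS AND EXTENSIONS

### Examples

A single reservoir has $H=1$ for every $k$. Any number of reservoirs draining directly into an outlet reservoir have $H\le\sqrt2$, however heterogeneous their coefficients. Calibrating all these coefficients therefore costs only $O(N^{-1/2})$.

A Nash cascade of $D$ reservoirs with $k=\ln2$, fed at the top, peaks near lag $D$ with height of order $D^{-1/2}$. Its complexity is of order $\sqrt D$, the largest order that Lemma 1 allows. High complexity thus requires a response that is both late and sharp. Calibration can slide such a response in time until it matches chance features of the record.

### Model selection

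Let $\mathrm{pen}(g)=\sigma\sqrt{2\ln H_N(g)/N}$, and let $\hat g$ minimize $\xi+\mathrm{pen}$ over any family of networks. Applying (5) to $\hat g$ and to a competitor gives, with probability at least $1-\chi$,

$$\bar\xi(\hat g)\le\inf_g\big(\bar\xi(g)+2\,\mathrm{pen}(g)\big)+\frac{2K_\chi}{\sqrt N}.$$

The procedure needs no knowledge of $B$, $\rho$ or $C$. If $\sigma$ is unknown, it may be replaced by $1/2$.

### Is the gauge error needed?

**Proposition 1 (Observations without a density):**

(a) Under Assumptions A and C(1–2) alone, $E\sup_{g\in\mathcal G}|\xi(g)-\bar\xi(g)|\le C(1+B)N^{-1/4}$.

(b) Let rainfall be $0$ or $1$ with equal probability, and let $y\equiv1/2$. Then $E\sup|\Delta(g)|\to\infty$ as $N\to\infty$, where the supremum is over single reservoirs with $k\in(0,1)$.

Without C(3), uniform convergence survives, but Theorem 2 fails even on a class with $H=1$.

## DISCUSSION AND CONCLUSIONS

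Under Assumptions A and C, the worst-case overfitting of reservoir networks is governed by the shape of the unit hydrograph. The number of reservoirs does not enter the bound. Maximum order enters through $\sigma\sqrt{\ln D}$, and its effect saturates at $D=N^2$.

The constant $C$ produced by our proof is large and has not been optimized, so (5) identifies the right penalty but is not yet a practical confidence interval. We have kept the i.i.d. rainfall assumption of Pande *et al.* (2012). We have not determined the optimal uniform rate in the absence of gauge error.

## APPENDIX A: PROOFS

Since $|\Delta(g)-\Delta(g')|\le2\sqrt N|g-g'|_1$, we may restrict suprema to a countable family whose pairs $(g,H(g))$ are dense among all such pairs. Write $\pi_\lambda(s)=e^{-\lambda}\lambda^s/s!$. Sequences indexed by lag vanish at negative indices.

**Proof of Lemma 1:** Put $a=1/(e^k-1)$ and let $E_1,E_2,\ldots$ be independent standard exponentials. Then

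$$E\pi_{aE_1}(s)=\frac{a^s}{(1+a)^{s+1}}=(1-e^{-k})e^{-ks}.$$

A path of at most $D$ reservoirs therefore has hydrograph $E\pi_\Lambda$, where $\Lambda=\sum_{i\le D}a_iE_i$ and unused $a_i$ are zero. By Stirling's formula, $\pi_\lambda(s)\le\pi_s(s)\le(1+s)^{-1/2}$.

The sum $\Gamma=\sum_{i\le D}E_i$ is independent of $(E_i/\Gamma)_{i\le D}$. Hence $\Lambda=A\Gamma$ with $A>0$ independent of $\Gamma$. The density $f$ of $\Gamma$ has mode $D-1$, so its least nonincreasing majorant $f^*$ on $[0,\infty)$ satisfies

$$\int f^*\le1+(D-1)f(D-1)\le1+\sqrt{(D-1)/(2\pi)}\le\sqrt D.$$

The density of $\Lambda$ is bounded by $F(\lambda)=E[A^{-1}f^*(\lambda/A)]$, which is nonincreasing and has the same integral as $f^*$. The path hydrograph is thus bounded by $\int\pi_\lambda(s)F(\lambda)\,d\lambda$. This sequence has sum at most $\sqrt D$. It is nonincreasing because the gamma densities $\lambda\mapsto\pi_\lambda(s)$ increase stochastically with $s$.

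Averaging over paths preserves all these properties. Finally, $H(g)\ge\sum_sg_s=1$. □

**Proof of Theorem 1 and Lemma 4:** Changing $z(j)$ changes $\Delta(g)$ by at most

$$\alpha_j(g)=N^{-1/2}\sum_{t=1}^N(b_{t-j}+g_{t-j}).$$

We have $\sum_j\alpha_j^2\le(\max_j\alpha_j)\sum_j\alpha_j\le(1+B)^2$. Changing $\zeta(t)$ changes $\Delta(g)$ by at most $B/\sqrt N$. The squared changes therefore total at most $2(1+B)^2$, and (B1) gives Theorem 1.

For a maximum over finitely many networks, the decrease caused by changing one variable is at most the change for the maximizing network. So (B2) applies with $\nu=2(1+B)^2$.

In both arguments, we first freeze $z(j)$ for $j<-n$ and then let $n\to\infty$. The error tends to zero uniformly. Letting the finite family increase proves Lemma 4. □

**Proof of Lemma 2:** Write $n=2^i(2m+1)$ with $i,m\ge0$, and set $v_n(s)=e\,2^{-i}\pi_m(s-i)$. For $m\le\lambda<m+1$, the identity $\pi_\lambda=\pi_m*\pi_{\lambda-m}$ expresses $\pi_\lambda$ in terms of these sequences. The coefficients are $e^{-1}2^i\pi_{\lambda-m}(i)$, and their sum is $e^{\lambda-m-1}\le1$. Lemma 1 gives the representation of $g$.

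Since $\max_s\pi_m(s)=\pi_m(m)$,

$$|v_n|_2^2\le e^24^{-i}(1+m)^{-1/2}\le16n^{-1/2}.$$

For $s\ge i$ we have $1+s\le4^i(1+s-i)$, so $v_n(s)\le e(1+s)^{-1/2}$. Hence $|v_n1_{\ge s}|_2^2\le e^2(1+s)^{-1/2}$.

By (B1), $\|x_t(v)\|_p\le C\sqrt p\,|v|_2$. The supremum in (2) is at most $\sup_n|x_t(v_n1_{\ge s})|$. Now sum the $p$th moments, using $\sum_n\max\{n,1+s\}^{-p/4}\le2(1+s)^{1-p/4}$. □

**Proof of Lemma 3:** Take $L=1$ and put $M(v)=N^{-1/2}\sum_td_t(v)$. For any normalized martingale sum $M=N^{-1/2}\sum_td_t$, let

$$V(M)=\frac1N\sum_t\big(d_t^2+E[d_t^2\mid\mathcal H_{t-1}]\big).$$

The inequality $e^{x-x^2/2}\le1+x+x^2/2$ and successive conditioning give

$$E\exp\big(\lambda|M|-\lambda^2V(M)/2\big)\le2.\tag{A1}$$

Define a random Hilbertian seminorm by

$$|v|_*^2=|v|_2^2+\frac1N\sum_t\big(E[x_t(v)^2\mid\mathcal H_t]+E[x_t(v)^2\mid\mathcal H_{t-1}]\big).$$

It is at most $\sqrt3|v|_1$, and (3) gives $V(M(v)-M(v'))\le4|v-v'|_*^2$. Let $K=\sup_nn^{1/8}|v_n|_*$. By Lemma 2 and (B1), $EK^r\le C_r\sum_nn^{-r/8}\le C_r$ for $r\ge16$.

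*Grids.* For $j\ge0$ put $\varepsilon_j=2^{-j}\varepsilon$. For a finitely supported sequence $q$ of nonnegative integers, define

$$v^{j,q}=\sum_n\varepsilon_j^2n^{1/4}q_nv_n,\qquad\kappa(q)=2\sum_{n:q_n\ge1}\ln(2nq_n).$$

Then $\sum_qe^{-\kappa(q)}=\prod_n(1+\pi^2/(24n^2))\le e^{\pi^4/144}<2$.

*Rounding.* Fix $g=\sum_n\theta_nv_n$. Round each $w_n=\theta_n\varepsilon_j^{-2}n^{-1/4}$ to an adjacent integer $q_n$, independently and with mean $w_n$. Let $E'$ denote expectation over the rounding only. Since $\sum_nw_n<\infty$, the sequence $q$ is almost surely finitely supported. Put $g^j=v^{j,q}$. As $\operatorname{Var}q_n\le w_n$,

$$E'|g^j-g|_*^2\le\sum_n\varepsilon_j^2n^{1/4}\theta_n|v_n|_*^2\le K^2\varepsilon_j^2.\tag{A2}$$

Considering $w_n\le1$ and $w_n>1$ separately shows that index $n$ contributes at most $C\ln(2n)\,w_n^{5/6}$ to $E'\kappa(q)$. By Hölder's inequality,

$$E'\kappa(q)\le C\varepsilon_j^{-5/3}\Big(\sum_nn^{-5/4}\ln^6(2n)\Big)^{1/6}\le C\varepsilon_j^{-5/3}.\tag{A3}$$

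*Chaining.* Let $\lambda_j=\varepsilon_j^{-11/6}$ and $I_{j,q,q'}=M(v^{j,q})-M(v^{j-1,q'})$. Define

$$\Sigma_j=\sum_{q,q'}\exp\big(\lambda_j|I_{j,q,q'}|-\lambda_j^2V(I_{j,q,q'})/2-\kappa(q)-\kappa(q')\big).$$

For $j=0$, omit $q'$ and the subtracted martingale. By (A1), $E\Sigma_j\le8$, so $\|\ln^+\Sigma_j\|_p\le C_p$. For all $q,q'$ simultaneously,

$$|I_{j,q,q'}|\le\frac{\lambda_j}2V(I_{j,q,q'})+\frac{\kappa(q)+\kappa(q')+\ln^+\Sigma_j}{\lambda_j}.$$

Averaging with (A2) and (A3) gives, for $j\ge1$,

$$E'|M(g^j)-M(g^{j-1})|\le C\varepsilon_j^{1/6}(1+K^2+\ln^+\Sigma_j).$$

The same bound holds for $E'|M(g^0)|$ with the extra term $\lambda_0\sup_gV(M(g))$. By (4), that term has $L^p$ norm at most $2\varepsilon^{1/6}$.

Finally, $E'|M(g^j)-M(g)|\le2\sqrt NK\varepsilon_j\to0$. So $|M(g)|$ is at most the sum of these bounds over $j$. That sum does not depend on $g$, and its $L^p$ norm is at most $C_p\varepsilon^{1/6}$. □

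**Proof of Theorem 2:** By Lemma 4, it suffices to bound $EZ$.

*Step 1: decomposition by lag.* Put

$$\phi_t(x)=E|x+\zeta(t)|,\qquad r_t(v)=\Psi_t-\mu-x_t(v),\qquad c_t(v)=E\phi_t'(r_t(v)).$$

By C(3), $|\phi_t'|\le1$ and $\phi_t'$ is $2\rho$-Lipschitz.

Let $\mathcal F_j$ be generated by $(z(i))_{i\le j}$, and let $\mathbf z'$ be an independent copy of $\mathbf z$. A superscript $(s)$ on a quantity at time $t$ means that $z(t-s)$ is replaced by $z'(t-s)$. Define

$$\beta_{ts}=\Psi_t-\Psi_t^{(s)},\qquad\omega_j=u(j)-u'(j),$$

$$A_{ts}(v)=\int_0^1\phi_t'\big(\tau r_t(v)+(1-\tau)r_t^{(s)}(v)\big)\,d\tau.$$

Then $\phi_t(r_t(g))-\phi_t(r_t^{(s)}(g))=A_{ts}(g)(\beta_{ts}-g_s\omega_{t-s})$. Its conditional expectation given $\mathcal F_{t-s}$ is

$$E[\phi_t(r_t(g))\mid\mathcal F_{t-s}]-E[\phi_t(r_t(g))\mid\mathcal F_{t-s-1}].$$

These terms are bounded by $b_s+g_s$, and their sum over $s$ is $\phi_t(r_t(g))-E\phi_t(r_t(g))$. Therefore

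$$\Delta(g)=X(g)+\sum_{s\ge0}P_s(g)-\sum_{s\ge0}g_sU_s(g)-\sum_{s\ge0}g_sY_s(g),\tag{A4}$$

where, with sums over $1\le t\le N$,

$$\begin{aligned}
X(v)&=N^{-1/2}\sum_t\big(|r_t(v)+\zeta(t)|-\phi_t(r_t(v))\big),\\
P_s(v)&=N^{-1/2}\sum_tE[A_{ts}(v)\beta_{ts}\mid\mathcal F_{t-s}],\\
U_s(v)&=N^{-1/2}\sum_tE[(A_{ts}(v)-c_t(v))\omega_{t-s}\mid\mathcal F_{t-s}],\\
Y_s(v)&=N^{-1/2}\sum_tc_t(v)(u(t-s)-\mu).
\end{aligned}$$

Exchanging $z(t-s)$ and $z'(t-s)$ fixes $A_{ts}$ and reverses the signs of $\beta_{ts}$ and $\omega_{t-s}$. Hence the last three expressions are martingale sums for $\mathcal H_t=\mathcal F_{t-s}$. The first is a martingale sum for the filtration generated by $\mathbf z,\zeta(1),\ldots,\zeta(t)$.

*Step 2: direct applications of Lemma 3.* We have $|A_{ts}|\le1$, $|c_t|\le1$, $|\beta_{ts}|\le b_s$, and

$$|A_{ts}(v)-A_{ts}(v')|\le2\rho\big(|x_t(v-v')|+|v-v'|_2\big),$$

$$|c_t(v)-c_t(v')|\le2\rho|v-v'|_2.$$

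Apply Lemma 3 with $p=\varepsilon=1$. Take $L=2+B$ for $X$, $L=(1+2\rho)b_s$ for $P_s$, and $L=1+2\rho$ for $Y_0$. This gives

$$E\sup_g|X(g)|\le C(1+B),\qquad\sum_sE\sup_g|P_s(g)|\le C(1+\rho)B,$$

$$m:=E\sup_g|Y_0(g)|\le C(1+\rho).$$

*Step 3: the terms $U_s$ decay with the lag.* Their summands $d_t$ satisfy (3) with constant $4\rho$. Replacing $A_{ts}(g)$ by $\phi_t'(r_t(g))$ shows that

$$|d_t(g)|\le2\rho(b_s+g_s)+\big|E[\phi_t'(r_t(g))\mid\mathcal F_{t-s}]-c_t(g)\big|.$$

Let a star mean that all $z(j)$ with $j\le t-s$ are replaced by $z'(j)$. Then $c_t(g)=E[\phi_t'(r_t^*(g))\mid\mathcal F_{t-s}]$. The last term above is therefore at most

$$2\rho\,E\Big[\,|\Psi_t-\Psi_t^*|+\sup_g|x_t(g)-x_t^*(g)|\ \Big|\ \mathcal F_{t-s}\Big].$$

Applying (B1) conditionally on the unreplaced variables gives

$$\|\Psi_t-\Psi_t^*\|_{80}\le C\Big(\sum_{i\ge s}b_i^2\Big)^{1/2}\le CB(1+s)^{-1/4}.$$

The difference $x_t(g)-x_t^*(g)$ involves only lags of at least $s$, so (2) applies to it. Together with Lemma 1, these estimates yield

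$$\Big\|\sup_g|d_t(g)|\Big\|_{80}\le C\rho(1+B)(1+s)^{-1/5}.$$

Use Lemma 3 with $p=40$ and $\varepsilon=(1+s)^{-1/5}$, and sum the 40th moments over $s$:

$$E\sup_{s,g}|U_s(g)|\le C\rho(1+B)\Big(\sum_s(1+s)^{-4/3}\Big)^{1/40}\le C\rho(1+B).$$

Since $\sum_sg_s=1$, this controls the third term of (A4).

*Step 4: very long lags in the last term.* Let $S=\lceil N(1+\ln N)\rceil^2$. By (2) with $p=8+\ln(1+S)$,

$$E\sup_g\Big|\sum_{s\ge S}g_sY_s(g)\Big|\le N^{-1/2}\sum_tE\sup_g|x_t(g1_{\ge S})|\le C\sqrt{Np}\,S^{-1/4}\le C.$$

*Step 5: the remaining lags.* Let $W_s=\sup_g|Y_s(g)|$. The coefficients $c_t(g)$ do not depend on $s$, so $(W_s)_{s\ge0}$ is stationary with mean $m$. Apply (B3) to $\sqrt NW_s$ with $\nu=N\sigma^2+2m\sqrt N$. Using $2\sqrt{m\tau/\sqrt N}\le m+\tau/\sqrt N$, we obtain

$$\Pr(W_s>\psi(\tau))\le e^{-\tau},\qquad\psi(\tau)=2m+\sigma\sqrt{2\tau}+\frac{4\tau}{\sqrt N}.$$

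Thus $T_s=\min\{\tau\ge0:W_s\le\psi(\tau)\}$ is stationary and stochastically dominated by a standard exponential.

The function $\Phi(\tau)=e^\tau/(2+\tau)^2$ is increasing and convex on $[0,\infty)$, and $E\Phi(T_s)\le1/2$. Put

$$\Phi^*=\sup_{n\ge1}\frac1n\sum_{s<n}\Phi(T_s),\qquad\Xi=5+\sqrt{\ln(1+\Phi^*)}.$$

By (B4), $\Pr(\Phi^*>x)\le1/(2x)$, so $E\Xi^2\le C$.

Now fix $g$, and let $f=g1_{<S}$, $f_s^*=\sup_{i\ge s}f_i$ and $\bar T=\sum_sf_sT_s$. Summation by parts gives

$$\sum_sf_s\Phi(T_s)\le\sum_{n\ge1}(f_{n-1}^*-f_n^*)\sum_{s<n}\Phi(T_s)\le H(f)\Phi^*.$$

Apply Jensen's inequality to the concave function $\psi$ and the convex function $\Phi$, placing the missing mass $1-|f|_1$ at $\tau=0$:

$$\sum_sf_sW_s\le\psi(\bar T),\qquad\Phi(\bar T)\le(1+H(f))(1+\Phi^*).$$

Since $\ln(1+x)\le\sqrt x$, we have $\ln\Phi(\tau)\ge(\sqrt\tau-1)^2-3$. It follows that

$$\sqrt{\bar T}\le3+\sqrt{\ln(1+H(f))}+\sqrt{\ln(1+\Phi^*)}.$$

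By Lemma 1, $H(f)\le\min\{H(g),2\sqrt S\}$. Hence

$$1+H(f)\le\min\{2H(g),\,5N(1+\ln N)\},$$

which gives $\sqrt{\ln(1+H(f))}\le\sqrt{\ln H_N(g)}+2$. Thus $\sqrt{\bar T}\le\sqrt{\ln H_N(g)}+\Xi$. As $\sigma\le1/2$,

$$\Big|\sum_{s<S}g_sY_s(g)\Big|-\sigma\sqrt{2\ln H_N(g)}\le2m+\Xi+\frac{8(\ln N+\Xi^2)}{\sqrt N}.$$

The right side does not depend on $g$ and has expectation at most $C(1+\rho)$. Combining Steps 2–5 in (A4) proves $EZ\le C(1+\rho)(1+B)$. □

**Proof of Theorem 3:** For (a), put $M=\min\{\lfloor\sqrt D\rfloor,N\}$ and $L=N$. For (b), put $M=L=\lfloor\sqrt D\rfloor$. It suffices to obtain the lower bound $\sigma\sqrt{2\ln M}-C$ for $E\sup_g(-\Delta(g))$, or for its lower limit in (b). This expectation is nonnegative, so we may assume that $M$ exceeds a large absolute constant.

*The networks.* Let $n=\lfloor M/\ln^2M\rfloor$ and $d=nM\le D$. For $n<i\le2n$, let $g^i$ be the hydrograph of a cascade of $d$ equal reservoirs, fed at the top, with

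$$a_i=\frac1{e^{k_i}-1}=\frac{iL}d.$$

Then $a_i>1$, so $k_i<\ln2$. In (b) we also have $a_i\le2$, so $k_i\ge\ln1.5$.

Each $g^i$ is an $\ell_1$ limit of equal-share networks of order $d$ with the same coefficient: attach more and more leaves to the top of a chain of $d-1$ reservoirs. We may therefore use the $g^i$ in the restricted suprema. As a distribution, $g^i$ has mean $iL$ and variance

$$da_i(1+a_i)\le\frac{8L^2}{\ln^2M}.$$

*A maximum of moving sums.* Put $G_s=L^{-1/2}\sum_{t=1}^L(u(t-s)-\mu)$ and $G(g)=\sum_sg_sG_s$. We claim that

$$E\max_iG(g^i)\ge\sigma\sqrt{2\ln M}-C,\tag{A5}$$

both for the given rainfall and for Gaussian inputs with the same mean and variance.

The coefficient vector of $G_s-G_{s'}$ has Euclidean norm at most $\sqrt{2|s-s'|/L}$. By the variance bound, that of $G(g^i)-G_{iL}$ has norm at most $\sqrt{6/\ln M}$. Sub-Gaussian tails give $E\max_i|G(g^i)-G_{iL}|\le C$.

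The variables $G_{iL}$ use disjoint inputs. In the Gaussian case, (A5) follows from (B6) and $\sqrt{\ln n}\ge\sqrt{\ln M}-C$.

For bounded inputs, let $F(x)=\beta^{-1}\ln\sum_ie^{\beta x_i}$ with $\beta=\ln n$. Then $0\le F(x)-\max_ix_i\le1$. The third derivative of $F$ in direction $w$ has absolute value at most $8\beta^2|w|_\infty^3$.

The vector $(G_{iL})_i$ is a sum of $L$ independent centered vectors. Replace them one at a time by centered Gaussian vectors with the same covariance. By Taylor's formula, $EF$ changes in total by at most $C(\ln n)^{7/2}/\sqrt L$. This is bounded because $n\le L$, which proves (A5).

*Part (a).* Here $y(t)\ge Q_g(t)$. So $-\Delta(g)$ equals $G(g)$ plus a centered variable that does not depend on $g$, and (A5) applies.

*Part (b).* Choose deterministic signs $\varsigma_t$ such that

$$\frac1N\sum_{t\le N}\varsigma_t\varsigma_{t+s}\to(1-s/L)_+\qquad\text{for every }s\ge0.$$

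Almost every sequence of independent fair signs, each repeated $L$ times, has this property. Let $y(t)=\frac12+\varsigma_t+\zeta(t)$, with $\zeta(t)$ uniform on $[-\frac12,\frac12]$.

Then $|y(t)-Q_g(t)|=\varsigma_t(y(t)-Q_g(t))$. Up to a centered variable that does not depend on $g$, we have $-\Delta(g)=N^{-1/2}\sum_t\varsigma_tx_t(g)$.

These linear forms have coefficients of size at most $N^{-1/2}$ and variance at most $\sigma^2$. Their covariances converge to those of $G(g)$. By Lindeberg's theorem, their values at the $g^i$ converge jointly to the Gaussian version of $(G(g^i))_i$. Uniform integrability and (A5) complete the proof. □

**Proof of Proposition 1:** (a) Add to each $y(t)$ an independent variable uniform on $[0,N^{-1/4}]$. This changes $\xi-\bar\xi$ by at most $2N^{-1/4}$. Apply Theorem 2 with $\rho=N^{1/4}$ and with $B+1$ in place of $B$.

(b) Write $u(t)=(1+\epsilon_t)/2$, and let $\mathcal F_t$ be generated by the signs up to time $t$. For the reservoir $g$ with coefficient $k$, the loss is $|x_t|$, where $x_t=x_t(g)$. For $s\ge0$,

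$$x_s=w_s+\tfrac12g_s\epsilon_0,\qquad w_s=e^{-k(s+1)}x_{-1}+\tfrac12\sum_{i<s}g_i\epsilon_{s-i}.$$

With $U$ independent and uniform on $[-\frac12,\frac12]$,

$$E[\,|x_s|\mid\mathcal F_0]-E[\,|x_s|\mid\mathcal F_{-1}]=\tfrac12\epsilon_0g_s\,E[\operatorname{sgn}(w_s+g_sU)\mid\mathcal F_{-1}].$$

These terms are bounded by $g_s/2$. Their sum has the form $\Theta_k=\epsilon_0F_k(X_k)$, where $X_k=x_{-1}/\|x_{-1}\|_2$ and $F_k$ is nondecreasing with $|F_k|\le1/2$.

Let $\gamma$ be standard normal. As $k\to0$, we have $\|x_{-1}\|_2^2\sim k/8$ and $g_s\le k$. Lindeberg's theorem along $ks\to\tau$ and dominated convergence give

$$F_k(x)\to F(x)=\frac12\int_0^\infty e^{-\tau}E\operatorname{sgn}\big(e^{-\tau}x+\sqrt{1-e^{-2\tau}}\,\gamma\big)\,d\tau.$$

The limit is continuous, odd and nonzero. By monotonicity, the convergence is locally uniform.

Also, $X_k$ is asymptotically standard normal and asymptotically independent of any fixed finite set of signs. Hence $\Theta_k\to0$ weakly in $L^2$, while $\|\Theta_k\|_2^2\to EF(\gamma)^2>0$. The family $(\Theta_k)$ is therefore not relatively compact, and it contains an infinite subset whose points are a fixed positive distance apart.

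By (B5) applied to linear combinations, the variables $\Delta(g)$ for finitely many $k$ converge jointly to a centered Gaussian vector with covariances $E\Theta_k\Theta_{k'}$. By (B6), the expected maximum of that vector can be made arbitrarily large. Fatou's lemma, applied to the maximum absolute value, proves the claim. □

## APPENDIX B

**(B1) McDiarmid's inequality (Boucheron *et al.* 2013, Theorem 6.2).** Let $F$ be a function of independent variables that changes by at most $\alpha_j$ when the $j$th variable changes. Then $\Pr(|F-EF|>x)\le2\exp(-2x^2/|\alpha|_2^2)$. Consequently, $\|F-EF\|_p\le C\sqrt p\,|\alpha|_2$.

**(B2) Boucheron *et al.* (2013, Theorem 6.7).** Let $F$ be a function of independent variables, and let $F_j$ be its infimum over the $j$th variable. If $\sum_j(F-F_j)^2\le\nu$ almost surely, then $\Pr(F>EF+x)\le e^{-x^2/(2\nu)}$.

**(B3) Klein & Rio (2005, Theorem 1.1).** Let $F=\sup_f\sum_tf_t(X_t)$, where the $X_t$ are independent, the family is countable, and each $f_t$ takes values in $[-1,1]$ with $Ef_t(X_t)=0$. If $\nu\ge\sup_f\sum_t\operatorname{Var}f_t(X_t)+2EF$, then $\Pr(F\ge EF+x)\le\exp(-x^2/(2\nu+3x))$. In particular, $\Pr(F>EF+\sqrt{2\nu\tau}+3\tau)\le e^{-\tau}$.

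**(B4) Maximal ergodic inequality (Wiener 1939).** A stationary nonnegative sequence $(\varphi_s)$ satisfies $\Pr(\sup_nn^{-1}\sum_{s<n}\varphi_s>x)\le E\varphi_0/x$.

**(B5) Hannan (1973); see also Wu (2005).** Let $f_t=f(\epsilon_t,\epsilon_{t-1},\ldots)$ be square integrable, with i.i.d. $\epsilon_t$. Put $p_s=E[f_s\mid\mathcal F_0]-E[f_s\mid\mathcal F_{-1}]$. If $\sum_{s\ge0}\|p_s\|_2<\infty$, then $N^{-1/2}\sum_{t=1}^N(f_t-Ef_t)$ converges in law to a centered normal variable with variance $\|\sum_sp_s\|_2^2$.

**(B6) Gaussian maxima.** The expected maximum of $n$ independent standard normal variables is at least $\sqrt{2\ln n}-C$. By Sudakov's inequality (Boucheron *et al.* 2013, Chapter 13), $n$ centered jointly Gaussian variables with pairwise $L^2$ distances at least $\delta$ have expected maximum at least $\delta\sqrt{\ln n}/C$.
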